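# The effective sample size for classification of densely sampled spatial data

Claude

*Autonomous unpublished manuscript*

**Abstract** We study classification from a stationary ergodic random field on $\mathbb R^N$ with $d$ features. The field is observed at $\hat{\mathbf n}$ sites of a grid whose mesh tends to zero while the observed region, of volume $V$, grows. We assume that an observation carries at most $s\log(1/r)+O(1)$ units of Rényi information about the field beyond distance $r$, with $s\ne N$. For independent Matérn features of smoothness $\nu$, $s=d\nu$. Put $M=V^{s/(s-N)}$ if $s>N$ and $M=\infty$ if $s<N$.

If $\hat{\mathbf n}=o(M)$, the sample with its sites erased is within $o(\hat{\mathbf n})$ of an i.i.d. sample in relative entropy. Validation on a random test set of proportional size is then correct for every rule that ignores the sites. If $\hat{\mathbf n}/M\to\infty$ and the features have smoothness $s/d$, an empirical risk minimizer has validation error tending to zero and the limiting risk of a constant rule.

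For features with Hölder oscillations of exponent $s/d$, such as Matérn features with $\nu<1$, the effective sample size is $n^*=\min(\hat{\mathbf n},M)$ in two exact senses. Uniform convergence holds over all classes of VC dimension $D$ if and only if $D=o(n^*)$. The $k$-nearest neighbor rule with $k/\hat{\mathbf n}\to0$ is consistent for all label fields meeting the assumptions if and only if $kn^*/\hat{\mathbf n}\to\infty$.

**Keywords** Bayes rule · spatial data · infill asymptotics · $k$-nearest neighbor rule · cross-validation · effective sample size

**Mathematics Subject Classification (2010)** 62H11 · 62H30 · 62G20 · 60G60

## 1 Introduction

Maps of land cover, soil type or species range are often made by training a classifier on features measured over a grid. Younso, Kanaya and Azhari [24] extended Stone's theorem [21] to such data. They proved that the $k$-nearest neighbor rule is consistent for polynomially mixing fields on $\mathbb Z^N$ when $k$ grows faster than the square root of the sample size, and they assessed the rule on test sites from the training field. Their mesh is fixed. In remote sensing the mesh is often far smaller than the range of dependence, and two questions arise. How many independent observations is the sample worth? Can a randomly chosen test set be trusted?

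The usual answer to the first question is the volume $V$ of the region, in units of the correlation range. This is the right order for the variance of a mean, and it is the worst-case answer in the generalization bounds of [23]. The second question is disputed. Random splits are reported to be very optimistic in [18,20], and good scores were obtained in [6] with paintings as predictors. They are defended in [22] when the target is accuracy within a well-sampled region. See also [25] for a minimax study of fold geometry. Our target is the error on an independent new observation, and we show that one quantity, generally much larger than $V$, governs both questions.

The closest earlier work is of two kinds. Variance calculations for kernel density estimators show that rough paths make dense sampling useful [3,4]; see [14] for spatial designs. The boundary $d\nu=N$ is classical in the theory of local times [7,17]. These works concern particular statistics. Comparisons of a whole unordered sample with an i.i.d. sample are given in [16] for a fixed weakly dependent process, in [2] for Markov chains with bounded transition densities, and in [8] for independent variables with different laws. In our setting neighboring observations become identical in the limit, and the conditional densities blow up. We obtain a comparison in this setting and show where it ends.

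Let $Z(t)=(X(t),Y(t))$, $t\in\mathbb R^N$, be a measurable, strictly stationary, ergodic field with values in $\mathbb R^d\times\{0,1\}$. Write $P$ for the law of $Z(0)$, $\mu$ for the law of $X(0)$, and $\eta(x)=\mathbb P\{Y(0)=1\mid X(0)=x\}$. We assume that $\mu$ has a density $f$. We observe
$$Z_{\mathbf i}=(X_{\mathbf i},Y_{\mathbf i})=Z(h\mathbf i),\qquad \mathbf i\in\mathcal I_{\mathbf n}=\prod_{j=1}^N\{1,\dots,n_j\}.$$
Put $\hat{\mathbf n}=n_1\cdots n_N$ and $V=\hat{\mathbf n}h^N$, and let $P_{\mathbf n}$ be the empirical measure. All limits are taken along an arbitrary sequence of designs $(\mathbf n,h)$ such that
$$h\to0,\qquad h\min_j n_j\to\infty. \tag{1}$$

The risk of a classifier $g$ is $L(g)=P\{(x,y):g(x)\ne y\}$, and $L^*$ is the Bayes risk. Let $\eta_{\mathbf n}(x)$ be the mean label of the $k$ nearest neighbors of $x$ among the $X_{\mathbf i}$, with ties broken by a fixed order of the sites. The $k$-nearest neighbor rule is $g_{\mathbf n}=\mathbb 1\{\eta_{\mathbf n}>1/2\}$. It is *consistent* if $\mathbb EL(g_{\mathbf n})\to L^*$.

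List the observations in uniformly random order, erase their sites, and call the law of this list $Q_{\mathbf n}$. A *random split* cuts the list into a training part and a test part of nonrandom sizes, both at least $c\hat{\mathbf n}$ for a fixed $c>0$. A *site-blind rule* is any measurable way of building a classifier from the training part. We write $ER(g)$ for the error frequency of $g$ on the test part.

## 2 Mixing conditions

At long range we need only ergodicity. The main condition limits how fast dependence grows at short range. Throughout, $C$ denotes constants that do not depend on the design.

**(A)** There are $s,\delta>0$ such that, for $0<r\le1$, the conditional law of $Z(0)$ given $\{Z(t):\|t\|\ge r\}$ has a density $p_r$ with respect to $P$, and
$$\mathbb E\int p_r^{1+\delta}\,dP\le Cr^{-s\delta}.$$

Equivalently, the Rényi divergence of order $1+\delta$ between the joint law and the product of its marginals is at most $s\log(1/r)+C$. The left side equals $\mathbb E\,p_r(Z(0))^\delta$, so Jensen's inequality allows us to decrease $\delta$. We take $\delta\le1$ and $s\delta<1$, and put $q=1+\delta$.

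The converse results use one of two smoothness conditions. Both include the requirements that $f$ be bounded and $\mathbb E\|X(0)\|<\infty$.

**(B)** There are $\nu>0$ and an integer $m\ge1$ such that, for each $0<r\le1$, some random polynomial $T_r$ of degree less than $m$ in each variable satisfies
$$\mathbb E\|X(t)-T_r(t)\|\le Cr^\nu,\qquad t\in[0,r]^N.$$

**(C)** The paths of $X$ are continuous and, for some $\nu>0$ and all $0<r\le1$,
$$\mathbb E\sup_{t\in[0,r]^N}\|X(t)-X(0)\|^d\le Cr^{d\nu}.$$

Condition (C) implies (B) with $m=1$. Section 4 gives fields for which the exponents match, that is, $s=d\nu$. Define
$$M=\begin{cases}V^{s/(s-N)}&\text{if }s>N,\\ \infty&\text{if }s<N,\end{cases}\qquad n^*=\min(\hat{\mathbf n},M).$$
By (1), $n^*/V\to\infty$. For $s>N$,
$$\hat{\mathbf n}h^s=(M/\hat{\mathbf n})^{(s-N)/N}. \tag{2}$$

## 3 Preliminary lemmas and main results

We use three known lemmas. The first is the soft local time construction of Popov and Teixeira ([19], Proposition 4.1).

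**Lemma 1** *Let $\{(z_\lambda,t_\lambda)\}$ be a Poisson process with intensity $P(dz)\,dt$, $t>0$, and let $p$ be a probability density with respect to $P$. Almost surely, $\xi=\min_\lambda t_\lambda/p(z_\lambda)$ is attained at a unique point $(z,t)$. The pair $(z,\xi)$ has law $pP\otimes\mathrm{Exp}(1)$. The other points, moved to $(z_\lambda,t_\lambda-\xi p(z_\lambda))$, form a Poisson process with the original intensity, independent of $(z,\xi)$.*

The second is the inequality of von Bahr and Esseen [1].

**Lemma 2** *If $U_1,\dots,U_n$ are martingale differences and $1<q\le2$, then $\mathbb E|\sum U_i|^q\le2\sum\mathbb E|U_i|^q$.*

Let $S_{x,r}$ be the closed ball with center $x$ and radius $r$. The third lemma is in ([5], Chapter 11).

**Lemma 3** *There is a constant $\gamma_d$ such that $\mu\{x:\mu(S_{x,\|x-x'\|})\le a\}\le\gamma_da$ for all $x'\in\mathbb R^d$ and $a>0$.*

We now state the results. The symbol $\mathcal K$ denotes relative entropy.

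**Theorem 1** *Suppose that (A) holds with $s\ne N$ and that $\hat{\mathbf n}/M\to0$. Then*
$$\mathcal K(Q_{\mathbf n}\,\|\,P^{\hat{\mathbf n}})=o(\hat{\mathbf n}). \tag{3}$$
*Consequently:*

*(i) the randomly ordered sample can be coupled with an i.i.d. sample so that the expected number of differing entries is $o(\hat{\mathbf n})$;*

*(ii) if $P^{\hat{\mathbf n}}(E_{\mathbf n})\le e^{-c\hat{\mathbf n}}$ for some $c>0$, then $Q_{\mathbf n}(E_{\mathbf n})\to0$;*

*(iii) for a random split and every sequence of site-blind rules $\hat g$, $ER(\hat g)-L(\hat g)\to0$ in probability.*

By (ii), any i.i.d. consistency theorem proved with such an exponential bound carries over to the spatial sample. If $s<N$, this is true however fine the grid is. If $s>N$ and the exponents match, the next theorem shows that the order of $M$ cannot be improved.

**Theorem 2** *Suppose that (A) and (B) hold with $s=d\nu>N$ and that $\hat{\mathbf n}/M\to\infty$. Consider a random split.*

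*(i) There are nonrandom classes of classifiers $\mathcal G_{\mathbf n}$, with $\log\operatorname{card}\mathcal G_{\mathbf n}=o(\hat{\mathbf n})$, such that any minimizer $\hat g$ of the training error over $\mathcal G_{\mathbf n}$ satisfies*
$$ER(\hat g)\to0\quad\text{and}\quad L(\hat g)\to\mathbb P\{Y(0)=1\}\qquad\text{in probability}.$$

*(ii) If (C) holds with the same $\nu$, the test error of the $1$-nearest neighbor rule also tends to zero in probability.*

The labels here may be balanced and independent of the features. Every classifier then has risk $1/2$, yet validation reports an almost perfect one. With i.i.d. data, classes as small as $\mathcal G_{\mathbf n}$ could not overfit.

The last two theorems hold at every sampling density allowed by (1).

**Theorem 3** *Suppose that (A) holds with $s\ne N$, and let $D=D(\mathbf n)$ be positive integers. If $D=o(n^*)$, then*
$$\mathbb E\sup_{A\in\mathcal C_{\mathbf n}}|P_{\mathbf n}(A)-P(A)|\to0 \tag{4}$$
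*for all countable classes $\mathcal C_{\mathbf n}$ of Borel sets with VC dimension at most $D$. Conversely, if (C) also holds with $s=d\nu$, and $D/n^*\not\to0$, then (4) fails for some such classes.*

**Theorem 4** *Suppose that (A) holds with $s\ne N$ and that $k/\hat{\mathbf n}\to0$. If*
$$kn^*/\hat{\mathbf n}\to\infty, \tag{5}$$
*then the $k$-nearest neighbor rule is consistent.*

*Conversely, suppose that (C) also holds with $s=d\nu$ and that (5) fails. Then there is a label field $Y'$, independent of $X$ and with finite range of dependence, such that $(X,Y')$ is ergodic and satisfies (A), and the rule is not consistent for $(X,Y')$.*

When $\hat{\mathbf n}=O(M)$, condition (5) is Stone's condition $k\to\infty$. Under (A) and (C) with $s=d\nu\neq N$, the condition $k/\sqrt{\hat{\mathbf n}}\to\infty$ of [24] remains sufficient exactly when $\hat{\mathbf n}=O(M^2)$.

Three cases are not settled here:

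- If $s=N$, then (A) holds with every larger exponent, so the positive results hold with $M$ equal to any fixed power of $V$. We do not determine the exact order.
- Theorems 1 and 2 do not cover $\hat{\mathbf n}\asymp M$.
- The converses in Theorems 3 and 4 do not cover Matérn features with $\nu\ge1$.

## 4 Examples and numerical values

Let $\Gamma$ be a continuous, centered, stationary Gaussian field with $d$ independent components. Suppose that each component has a spectral density $\psi$ with
$$C^{-1}(1+\|\omega\|)^{-N-2\nu}\le\psi(\omega)\le C(1+\|\omega\|)^{-N-2\nu}.$$
This includes the Matérn family. Let $U$ be any measurable stationary ergodic field independent of $\Gamma$, representing unobserved spatial effects. For measurable $b$ and $\phi$, with $b$ bounded and $\phi$ binary, set
$$X(t)=\Gamma(t)+b(U(t)),\qquad Y(t)=\phi(X(t),U(t)).$$

**Proposition 1** *This field is ergodic and satisfies (A) with $s=d\nu$. If $b=0$, it satisfies (B). If $\nu<1$ and $t\mapsto b(U(t))$ is Lipschitz with a nonrandom constant, it satisfies (C).*

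The exponential covariance simulated in [24] has $N=2$ and $\nu=1/2$. Table 1 evaluates $M$ for $d$ such features. The entries are asymptotic orders obtained from the formula; no simulation is involved.

| $d$ | $\le3$ | 5 | 6 | 8 | 12 | 20 |
|---|---|---|---|---|---|---|
| $M$ | $\infty$ | $V^5$ | $V^3$ | $V^2$ | $V^{3/2}$ | $V^{5/4}$ |

**Table 1** The threshold $M$ for exponential covariances in the plane

With three features, Stone's conditions suffice and random validation is correct at every resolution. With eight, the effective sample size stops growing at $V^2$ sites, and far beyond that number random validation fails. The exponent approaches the usual value $1$ only as $d\to\infty$.

## 5 Proofs

For a random function $G$ of $z$, write $\|G\|_q^q=\mathbb E\int|G|^q\,dP$. We use two standard consequences of the assumptions on $Z$. For each Borel set $B$, the field $\mathbb 1\{Z(t)\in B\}$ is continuous in $L^2$, and after centering its spectral measure has no atom at $0$.

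The first step turns Lemma 1 into an entropy bound. The idea of charging for the heights of the selected Poisson points is related to [13].

**Lemma 4** *Let $Z_1,\dots,Z_n$ be such that $Z_i$ has conditional density $p_i$ with respect to $P$ given $Z_1,\dots,Z_{i-1}$. Let $Q$ be their law in uniformly random order. Let $\xi_i$ be i.i.d. standard exponential variables independent of the $Z_i$, and put*
$$G=\frac1n\sum_{i=1}^n\xi_ip_i,\qquad\Delta=\|G-1\|_q.$$
*Then, for every $\beta>0$,*
$$n^{-1}\mathcal K(Q\|P^n)\le\beta^{-1}+\Delta+(1+\beta)\Delta^q/\delta .$$

*Proof.* Apply Lemma 1 successively with $p_1,\dots,p_n$. This constructs $(Z_i,\xi_i)_{i\le n}$, with the stated joint law, from one Poisson process. Put $G_i=\sum_{j\le i}\xi_jp_j$. The $i$th selected point has original height $t_i=G_i(Z_i)$.

Given the selections, the unselected points form a Poisson process above the graph of $nG$. So the event $E$ that none of them has height at most $n$ has conditional probability $\exp\{-n\int(1-G)_+dP\}$.

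Let $F$ be bounded and symmetric, and let $w(t)=\min\{1,(n/t)^{1+\beta}\}$. Then $\int_0^\infty w=n(1+1/\beta)$. Bound the contribution of the selected points by the sum over all $n$-point subsets of the Poisson process. The multivariate Mecke formula ([11], Chapter 4) gives
$$\mathbb E\Big[e^{F(Z_1,\dots,Z_n)}\mathbb 1_E\prod_iw(t_i)\Big]\le\frac{e^{-n}}{n!}\Big(\int w\Big)^n\int e^FdP^n\le e^{n/\beta}\int e^FdP^n .$$
Replace $\mathbb 1_E$ by its conditional probability and apply Jensen's inequality:
$$\int F\,dQ-\log\int e^FdP^n\le\frac n\beta+n\Delta+(1+\beta)\sum_i\mathbb E\log_+(t_i/n). \tag{6}$$

For $\varphi\ge0$, numbers $a,p\ge0$ and a standard exponential $\xi$, we have $p\,\mathbb E\varphi(a+\xi p)=\mathbb E\int_a^{a+\xi p}\varphi$. Conditioning on the first $i-1$ steps therefore gives
$$\mathbb E\varphi(t_i)=\mathbb E\int\!\!\int_{G_{i-1}(z)}^{G_i(z)}\varphi(t)\,dt\,P(dz).$$
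Sum over $i$ and use $\log u\le(u-1)^\delta/\delta$ for $u\ge1$. The sum in (6) is then at most $n\Delta^q/\delta$.

By the variational formula for relative entropy, the supremum of the left side of (6) is $\mathcal K(Q\|P^n)$. Symmetric $F$ suffice because both measures are exchangeable. □

**Proof of Theorem 1** By Lemma 4, (3) follows if $\Delta\to0$ for some ordering of the sites. We use a dyadic martingale decomposition in the spirit of the stochastic sewing lemma [12].

*Step 1: the ordering.* Choose $l_0$ with $1/2<2^{l_0}h\le1$. For $0\le l\le l_0$, let $\mathcal D_l$ be the family of cubes $2^l\mathbf a+\{1,\dots,2^l\}^N$, $\mathbf a\in\mathbb Z^N$, that meet $\mathcal I_{\mathbf n}$. By (1), eventually $\operatorname{card}\mathcal D_l\le C\hat{\mathbf n}2^{-lN}$. Order $\mathcal I_{\mathbf n}$ so that the sites in each of these cubes are consecutive. Let $\mathcal F_R$ be the $\sigma$-algebra generated by the observations preceding the cube $R$.

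For a site $\mathbf i\in R\in\mathcal D_l$, put
$$r_{\mathbf i,l}=h\operatorname{dist}(\mathbf i,\mathbb Z^N\setminus R)\in[h,1].$$
The observations generating $\mathcal F_R$ lie at distance at least $r_{\mathbf i,l}$ from $h\mathbf i$. Hence $Z_{\mathbf i}$ has a conditional density $p_{\mathbf i,l}$ given $\mathcal F_R$, which is a conditional expectation of a translate of $p_r$ for every $r\le r_{\mathbf i,l}$. By (A), $\|p_{\mathbf i,l}\|_q^q\le Cr_{\mathbf i,l}^{-s\delta}$.

At most $2N2^{l(N-1)}$ sites of $R$ lie at any given distance from its complement. Since $s\delta<1$,
$$\sum_{\mathbf i\in R\cap\mathcal I_{\mathbf n}}\|p_{\mathbf i,l}\|_q^q\le C2^{lN}(2^lh)^{-s\delta}. \tag{7}$$

*Step 2: small scales.* Put $A_l=\hat{\mathbf n}^{-1}\sum_{\mathbf i}p_{\mathbf i,l}$. The densities in Lemma 4 are the $p_{\mathbf i,0}$. Lemma 2, applied to the variables $(\xi_{\mathbf i}-1)p_{\mathbf i,0}(z)$, gives
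$$\|G-A_0\|_q^q\le C(\hat{\mathbf n}h^s)^{-\delta}.$$
For $R\in\mathcal D_{l+1}$, put $B_R=\sum_{\mathbf i\in R\cap\mathcal I_{\mathbf n}}p_{\mathbf i,l}$. Then
$$A_l-A_{l+1}=\hat{\mathbf n}^{-1}\sum_{R\in\mathcal D_{l+1}}\big(B_R-\mathbb E[B_R\mid\mathcal F_R]\big).$$
For $P$-almost every $z$, this is a sum of martingale differences. By (7) and Hölder's inequality, $\|B_R\|_q^q\le C2^{lNq}(2^lh)^{-s\delta}$. Lemma 2 yields
$$\|A_l-A_{l+1}\|_q\le C\big[(2^lh)^{N-s}/V\big]^{\delta/q}.$$
These bounds form a geometric series, so
$$\|G-A_{l_0}\|_q\le\begin{cases}C(\hat{\mathbf n}h^s)^{-\delta/q}&\text{if }s>N,\\ CV^{-\delta/q}&\text{if }s<N.\end{cases}$$
In either case the bound tends to zero, by (1) and (2).

*Step 3: the unit scale.* Fix $r\in(0,1]$. Let $\Pi$ be conditional expectation, under $P$, with respect to a finite Borel partition. If $r_{\mathbf i,l_0}\ge r$, Jensen's inequality gives
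$$\|p_{\mathbf i,l_0}-\Pi p_{\mathbf i,l_0}\|_q\le\|p_r-\Pi p_r\|_q .$$
The other sites form a proportion at most $Cr$ of $\mathcal I_{\mathbf n}$. Applying (7) and Hölder's inequality to them, we get
$$\|A_{l_0}-\Pi A_{l_0}\|_q\le\|p_r-\Pi p_r\|_q+Cr^{\delta/q}. \tag{8}$$

On a cell $B$ of the partition with $P(B)>0$, the value of $P(B)\,\Pi A_{l_0}$ is
$$\hat{\mathbf n}^{-1}\sum_{R\in\mathcal D_{l_0}}\ \sum_{\mathbf i\in R\cap\mathcal I_{\mathbf n}}\mathbb P\{Z_{\mathbf i}\in B\mid\mathcal F_R\}.$$
This differs from $P_{\mathbf n}(B)$ by a sum of at most $CV$ martingale differences, each bounded by $1/V$. The difference tends to zero in $L^2$. If $\sigma_B$ is the spectral measure of $\mathbb 1\{Z(t)\in B\}-P(B)$, then
$$\operatorname{var}P_{\mathbf n}(B)=\int\prod_{j=1}^N\Big|\frac1{n_j}\sum_{u=1}^{n_j}e^{\mathrm iuh\omega_j}\Big|^2\sigma_B(d\omega)\to0,$$
because (1) makes the integrand tend to zero at each $\omega\ne0$. Thus $\|\Pi A_{l_0}-1\|_q\to0$.

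It follows that $\limsup\Delta$ is at most the right side of (8). Refine the partition along a generating sequence, and then let $r\to0$. This proves (3).

*Step 4: consequences.* Marton's inequality [15] gives a coupling with at most $(\hat{\mathbf n}\mathcal K/2)^{1/2}$ differing entries on average, which proves (i). Part (ii) follows from the standard bound
$$Q_{\mathbf n}(E)\le\frac{\mathcal K(Q_{\mathbf n}\|P^{\hat{\mathbf n}})+\log2}{\log(1/P^{\hat{\mathbf n}}(E))}.$$
Under $P^{\hat{\mathbf n}}$, Hoeffding's inequality bounds the probability that $|ER(\hat g)-L(\hat g)|>\epsilon$ by $2e^{-2c\hat{\mathbf n}\epsilon^2}$. So (iii) follows from (ii). □

The converses rest on the fact that a smooth path has a short description, as in [10]. Let $H$ denote Shannon entropy. For a discrete variable $\Theta$ and $x>0$, let $\mathcal T(x)$ be the set of its values of probability at least $e^{-x}$. By counting and Markov's inequality,
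$$\operatorname{card}\mathcal T(x)\le e^x,\qquad\mathbb P\{\Theta\notin\mathcal T(x)\}\le H(\Theta)/x. \tag{9}$$

**Lemma 5** *Suppose that (B) holds. Let $R=\prod_j[0,b_j]$ with all $b_j\ge1$, and let $0<r\le1/m$. There are a discrete variable $\Theta$ and functions $\tilde X(t)$ of $\Theta$, $t\in R$, such that*
$$H(\Theta)\le C\operatorname{vol}(R)r^{-N},\qquad\mathbb E\|X(t)-\tilde X(t)\|\le Cr^\nu.$$
*Each $\tilde X(t)$ depends only on $X$ within distance $m\sqrt Nr$ of $t$. If $m=1$, the path $\tilde X$ takes at most $C\operatorname{vol}(R)r^{-N}$ values.*

*Proof.* Let $\Theta$ consist of the integer vectors $a_{\mathbf u}=\lfloor r^{-\nu}X(r\mathbf u)\rfloor$ for $0\le u_j\le b_j/r+m$. Define $\tilde X(t)$ by tensor Lagrange interpolation of the values $r^\nu a_{\mathbf u}$ at the nodes $r\mathbf u$, where $\mathbf u\in\lfloor t/r\rfloor+\{0,\dots,m-1\}^N$. The interpolation coefficients are bounded, and the polynomials in (B) are reproduced exactly. Condition (B) on a cube of side $mr$ and stationarity give the error bound.

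An integer variable $a$ satisfies $H(a)\le C\log(2+\mathbb E|a|)$. On each line parallel to the first axis, the $a_{\mathbf u}$ are determined by their first $m$ values and their $m$th differences. The first values have entropy at most $C\log(2/r)$. Each difference has bounded mean norm by (B), hence bounded entropy. A line has at least $1/r$ nodes, so summing gives the entropy bound. The last two assertions follow from the construction. □

**Lemma 6** *Suppose that (A) holds with $s>N$ and that $f$ is bounded. Let $J\ge1$ and $\rho>0$. For each $\mathbf j\in\mathcal I_{\mathbf n}$, let $W_{\mathbf j}\in\mathbb R^d$ be a function of the field within distance $Jh/2$ of $h\mathbf j$. Then, for every $\mathbf i$,*
$$\mathbb P\{\exists\,\mathbf j:\ \|\mathbf j-\mathbf i\|\ge J,\ \|X_{\mathbf i}-W_{\mathbf j}\|\le\rho\}\le C\big[\rho^dh^{-s}(J^{N-s}+\hat{\mathbf n}h^s)\big]^{\delta/q}.$$

*Proof.* Take $u\in\{J,2J,4J,\dots\}$ with $uh\le1$. Let $B$ be the union of the balls $S_{W_{\mathbf j},\rho}$ over $u\le\|\mathbf j-\mathbf i\|<2u$. It is determined by the field at distance at least $uh/2$ from $h\mathbf i$, and $\mu(B)\le Cu^N\rho^d$. By Hölder's inequality,
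$$\mathbb P\{X_{\mathbf i}\in B\}\le\|p_{uh/2}\|_q\,(\mathbb E\mu(B))^{\delta/q}\le C(\rho^dh^{-s}u^{N-s})^{\delta/q}.$$
Sum this geometric series. The remaining balls are determined by the field at distance at least $1/2$, and the same argument bounds their contribution by $C(\hat{\mathbf n}\rho^d)^{\delta/q}$. □

**Proof of Theorem 2** By (2), $\hat{\mathbf n}h^s\to0$.

(i) Fix $K\ge1$. Apply Lemma 5 to the observed region with $r=Kh$, and put $\rho=Kr^\nu$. Enlarge $\Theta$ by adjoining all the labels $Y_{\mathbf i}$. Adjacent labels differ with probability $o(1)$, so recording the changes along each grid line adds entropy $o(\hat{\mathbf n})$. Hence
$$H(\Theta)\le C\hat{\mathbf n}/K+o(\hat{\mathbf n}).$$

For each value $\theta$ of $\Theta$, let $g_\theta$ be the indicator of the union of the balls $S_{\tilde X(h\mathbf j),\rho}$ with $Y_{\mathbf j}=1$. Uniformly in $\theta$,
$$\mu\{g_\theta=1\}\le C\hat{\mathbf n}\rho^d=CK^{d+s}\hat{\mathbf n}h^s\to0. \tag{10}$$

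Fix $J\ge2m\sqrt NK$. If $g_\Theta(X_{\mathbf i})\ne Y_{\mathbf i}$, one of three events occurs.

- We have $\|X_{\mathbf i}-\tilde X(h\mathbf i)\|>\rho$. This has probability at most $C/K$.
- Some $\mathbf j$ with $\|\mathbf j-\mathbf i\|<J$ has $Y_{\mathbf j}\ne Y_{\mathbf i}$. This has probability $o(1)$.
- The event of Lemma 6 occurs with $W_{\mathbf j}=\tilde X(h\mathbf j)$. This has probability at most $C(K^{d+s}J^{N-s})^{\delta/q}+o(1)$.

The bounds are uniform in $\mathbf i$. Letting $J\to\infty$, we see that the expected error frequency of $g_\Theta$ on the whole sample has upper limit at most $C/K$.

Let $\mathcal G_{\mathbf n}$ consist of the zero classifier and the $g_\theta$ with $\theta\in\mathcal T(\hat{\mathbf n}/\sqrt K)$. By (9), it has at most $1+e^{\hat{\mathbf n}/\sqrt K}$ elements, and it misses $g_\Theta$ with probability at most $C/\sqrt K+o(1)$. Now let $K\to\infty$ slowly enough with $\mathbf n$. We obtain classes with $\log\operatorname{card}\mathcal G_{\mathbf n}=o(\hat{\mathbf n})$ for which (10) holds and the smallest error frequency on the whole sample tends to zero in probability.

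Given the field, each part of the split is a sample without replacement. By Hoeffding's inequality for such samples [9] and a union bound, the training, test and whole-sample errors differ by $o_{\mathbb P}(1)$ uniformly over $\mathcal G_{\mathbf n}$. Therefore $ER(\hat g)\to0$. By (10), $L(\hat g)\to\mathbb P\{Y(0)=1\}$.

(ii) Fix $\epsilon>0$ and let $\mathbf i$ be a uniformly chosen test site. The split is independent of the field. For $J_0$ large, a training site lies within lattice distance $J_0$ of $\mathbf i$ with probability at least $1-\epsilon$. By (C), for $K$ large the feature vector at the closest such site lies within $\rho=Kh^\nu$ of $X_{\mathbf i}$, except with probability $\epsilon$.

Apply Lemma 6 with $W_{\mathbf j}=X_{\mathbf j}$ and $J$ large. Except with probability $3\epsilon+o(1)$, the nearest training vector to $X_{\mathbf i}$ comes from a site within lattice distance $J$. All these sites have label $Y_{\mathbf i}$ with probability $1-o(1)$. So the expected test error tends to zero. □

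To treat designs denser than Theorem 1 allows, we split the grid into sparser grids.

**Lemma 7** *Suppose that (A) holds with $s\ne N$ and that $1\le D=o(n^*)$. Let $\Phi=\Phi_{\mathbf n}$ be seminorms on finite signed measures, measurable as functions of the sample, with $\Phi(\delta_z-P)\le C$ for all $z$. Let $P'_v$ be the empirical measure of $v$ i.i.d. observations from $P$. If $\mathbb E\Phi(P'_v-P)\to0$ whenever $v/D\to\infty$, then $\mathbb E\Phi(P_{\mathbf n}-P)\to0$.*

*Proof.* Choose $v$ with $\max(D,V)=o(v)$ and $v=o(n^*)$, and put $u=\lceil(\hat{\mathbf n}/v)^{1/N}\rceil$. Split $\mathcal I_{\mathbf n}$ into residue classes modulo $u\mathbb Z^N$. Each class is a translate of a design of mesh $uh$, and $(uh)^N\sim V/v\to0$. Uniformly over the classes, (1) holds, the volume is asymptotic to $V$, and the size is asymptotic to $v=o(M)$. Theorem 1 therefore applies to any sequence of classes.

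For an i.i.d. sample of the same size, McDiarmid's inequality ([5], Chapter 9) shows that $\Phi$ exceeds a fixed $\epsilon>0$ with probability at most $e^{-cv}$, for some $c>0$ and all large $\mathbf n$. By Theorem 1(ii) and boundedness, the mean of $\Phi$ on a residue class tends to zero. Taking the worst class at each stage shows that this is uniform. Finally, $P_{\mathbf n}$ is a convex combination of the empirical measures of the classes, and $\Phi$ is convex. □

For $s>N$, put $\ell=V^{-1/(s-N)}$. Then $\ell\to0$ and
$$M=V\ell^{-N}=\ell^{-s}. \tag{11}$$

**Proof of Theorem 3** For sufficiency, apply Lemma 7 to $\Phi(\sigma)=\sup_{A\in\mathcal C_{\mathbf n}}|\sigma(A)|$. Its hypothesis follows from the Vapnik–Chervonenkis inequality ([5], Chapters 12 and 13).

For the converse, pass to a subsequence on which $D\ge cn^*$, and on which either $n^*=\hat{\mathbf n}$ throughout or $n^*=M$ throughout. We identify $A\subset\mathbb R^d$ with $A\times\{0,1\}$.

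Suppose $n^*=\hat{\mathbf n}$. Partition $\mathbb R^d$ into finitely many cells of $\mu$-measure at most $\hat{\mathbf n}^{-2}$. The unions of at most $\min(D,\hat{\mathbf n})$ cells form a class of VC dimension at most $D$. One of them contains at least $\min(D,\hat{\mathbf n})$ observations and has measure at most $1/\hat{\mathbf n}$. Thus (4) fails.

Suppose $n^*=M$, and fix $\epsilon,\kappa\in(0,1)$. Apply Lemma 5, with $m=1$ and $r=\epsilon\ell$, to the part of the region where $t_1\le\kappa n_1h$. By (11), both $H(\Theta)$ and the number of values of $\tilde X$ are at most $C\kappa\epsilon^{-N}M$.

Choose $K$, independent of $\epsilon$ and $\kappa$, so that $\mathbb P\{\|X(t)-\tilde X(t)\|>Kr^\nu\}\le1/4$. Let $A_\Theta$ be the union of the balls of radius $Kr^\nu$ around the values of $\tilde X$. For every $\theta$,
$$\mu(A_\theta)\le C\kappa\epsilon^{-N}M(\epsilon\ell)^s=C\kappa\epsilon^{s-N}.$$
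Choose $\epsilon$ so that this is at most $\kappa/4$.

Let $\mathcal C_{\mathbf n}=\{A_\theta:\theta\in\mathcal T(D\log2)\}$. It has at most $2^D$ elements, so its VC dimension is at most $D$. By (9), for $\kappa$ small it contains $A_\Theta$ with probability at least $3/4$. Thus, for each site in the chosen part of the region, $X_{\mathbf i}\in A_\Theta\in\mathcal C_{\mathbf n}$ with probability at least $1/2$. The left side of (4) is therefore at least $\kappa/2-\kappa/4-o(1)$. □

**Proof of Theorem 4** *Sufficiency.* We use the reduction to balls of fixed probability from [5,24]. For $0<a<1$, let $\rho_a(x)$ be the smallest radius with $\mu(S_{x,\rho_a(x)})=a$, and call this ball $S_x$. Define
$$\Phi_a(\sigma)=\frac1a\int\sum_{y=0}^1|\sigma(S_x\times\{y\})|\,\mu(dx).$$
Lemma 3 gives $\Phi_a(\delta_z-P)\le\gamma_d+1$, and the binomial variance gives $\mathbb E\Phi_a(P'_v-P)\le2(av)^{-1/2}$. By Lemma 7 with $D=1/a$,
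$$\mathbb E\Phi_a(P_{\mathbf n}-P)\to0\qquad\text{whenever }an^*\to\infty. \tag{12}$$

Take $a=k/\hat{\mathbf n}$. The $k$ nearest neighbors of $x$ and the observations in $S_x$ form nested sets. Hence
$$\big|\eta_{\mathbf n}(x)-a^{-1}P_{\mathbf n}(S_x\times\{1\})\big|\le\big|a^{-1}P_{\mathbf n}(S_x\times\{0,1\})-1\big|,$$
and so
$$\int|\eta_{\mathbf n}-\eta|\,d\mu\le2\Phi_a(P_{\mathbf n}-P)+\int\Big|\frac1a\int_{S_x}\eta\,d\mu-\eta(x)\Big|\,\mu(dx).$$
The first term tends to zero in mean by (5) and (12). The second tends to zero by Lebesgue's differentiation theorem, since $a\to0$. Consistency follows from $L(g_{\mathbf n})-L^*\le2\int|\eta_{\mathbf n}-\eta|\,d\mu$.

*Necessity.* Pass to a subsequence on which $kn^*/\hat{\mathbf n}$ is bounded, and on which either $n^*=\hat{\mathbf n}$ throughout or $n^*=M$ throughout. Let $X'\sim\mu$ be independent of the field. We claim that there is a constant $B$ such that, with probability at least $1/2$, the sites of the $k$ nearest neighbors of $X'$ lie in at most $B$ of the cubes $\mathbf a+[0,1)^N$, $\mathbf a\in\mathbb Z^N$.

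If $n^*=\hat{\mathbf n}$, then $k$ is bounded and the claim is clear. Suppose $n^*=M$, and let $R_{\mathbf n}$ be the distance from $X'$ to its $k$th nearest neighbor.

Take any sequence $a\to0$ with $aM\to\infty$. Eventually $a\ge2k/\hat{\mathbf n}$, so (12) gives $\mathbb P\{R_{\mathbf n}\le\rho_a(X')\}\to1$. By the differentiation theorem, $\rho_a(X')^d/a$ has a finite limit almost surely. Thus $R_{\mathbf n}^d/a$ is tight. Since $aM$ may diverge arbitrarily slowly, $MR_{\mathbf n}^d$ is tight. By (11), there is $K$ with
$$\mathbb P\{R_{\mathbf n}\le K\ell^\nu\}\ge3/4.$$

Cover the region by at most $2^NM$ cubes of side $\ell$. Since $X'$ is independent of $X$ and has a bounded density, the probability that $X$ comes within $K\ell^\nu$ of $X'$ on a given cube is at most
$$C\,\mathbb E\Big(K\ell^\nu+\sup_{t\in[0,\ell]^N}\|X(t)-X(0)\|\Big)^d\le C_K\ell^s=C_K/M.$$
The expected number of such cubes is therefore bounded. Each meets at most $2^N$ unit cubes, so Markov's inequality proves the claim.

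Take a Poisson process of intensity $\lambda>0$ on $\mathbb R^N$, independent of $(X,X')$. Let $Y'(t)=1$ if it has a point in $t+[-1,1]^N$, and $Y'(t)=0$ otherwise. Choose $\lambda$ so that $\pi_1=\mathbb P\{Y'(0)=1\}<1/2$.

The field $Y'$ has finite range of dependence, so $(X,Y')$ is ergodic. By Jensen's inequality, (A) passes from $(X,Y)$ to $X$. Adjoining $Y'$ multiplies the conditional density by at most $1/\pi_1$, so (A) holds for $(X,Y')$.

A Poisson point in a unit cube makes $Y'=1$ on that whole cube. By the claim, all $k$ neighbors of $X'$ have label $1$ with probability at least $(1-e^{-\lambda})^B/2$. The regression function is identically $\pi_1$, so along the subsequence
$$\mathbb EL(g_{\mathbf n})-L^*=(1-2\pi_1)\,\mathbb P\{g_{\mathbf n}(X')=1\}\ge\tfrac12(1-2\pi_1)(1-e^{-\lambda})^B>0.\qquad\square$$

**Proof of Proposition 1** The field $\Gamma$ is mixing because it has a spectral density. Hence $(\Gamma,U)$ is ergodic. The density $f$ is bounded and has Gaussian tails.

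For (A), we use the local nondeterminism argument of Pitt [17]. Let $\chi(t)=\int e^{\mathrm i\langle t,\omega\rangle}\hat\chi(\omega)\,d\omega$ be smooth and supported in the open unit ball, with $\chi(0)=1$. For finitely many $t_j$ with $\|t_j\|\ge r$ and real $c_j$,
$$1=\int\Big(1-\sum_jc_je^{\mathrm i\langle t_j,\omega\rangle}\Big)r^N\hat\chi(r\omega)\,d\omega.$$
Also $\int r^{2N}|\hat\chi(r\omega)|^2\psi(\omega)^{-1}d\omega\le Cr^{-2\nu}$ for $r\le 1$. By the Cauchy–Schwarz inequality, each component of $\Gamma(0)$ has conditional variance at least $r^{2\nu}/C$ given $\{\Gamma(t):\|t\|\ge r\}$.

Given these values and all of $U$, the pair $Z(0)$ therefore has a density at most $Cr^{-s}$ with respect to the product of Lebesgue and counting measure. Let $f(x,y)$ be its unconditional density. Conditioning on less information and using Jensen's inequality, we obtain, with $\delta=1/2$,
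$$\mathbb E\int p_r^{1+\delta}dP\le Cr^{-s\delta}\sum_{y=0}^1\int f(x,y)^{1-\delta}dx\le Cr^{-s\delta}.$$

For (B), take $m>\nu$. Let $T_r$ be the Taylor polynomial of degree $m-1$ at $0$ of the part of $\Gamma$ with frequencies $\|\omega\|\le1/r$. On $[0,r]^N$, the mean square error of each component is at most
$$C\int\min\{1,(r\|\omega\|)^{2m}\}\,\psi(\omega)\,d\omega\le Cr^{2\nu}.$$

If $\nu<1$, the same integral with $m=1$ gives $\mathbb E\|\Gamma(t)-\Gamma(0)\|^2\le C\|t\|^{2\nu}$. By Kolmogorov's continuity criterion, the supremum of $r^{-\nu}\|\Gamma(rt)-\Gamma(0)\|$ over $[0,1]^N$ has all moments bounded uniformly in $r\le1$. This gives (C), and adding a Lipschitz field preserves it. □
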